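# The Weighted Mean Spread of a Demand Vector: Which Distributions Make Sample Average Approximation Fast

Claude

*Autonomous unpublished manuscript*

Consider a stochastic program whose cost is jointly convex in the decision and a demand vector, and 1-Lipschitz in the demand. The demand distribution is known only through $N$ independent observations. For the newsvendor problem, Levi, Perakis and Uichanco traced the accuracy of sample average approximation (SAA) to the *weighted mean spread*, and asked for a multivariate version. We construct one, and characterize the worst-case rate of SAA for every demand distribution with a finite mean. The deciding quantity, $\omega(\epsilon)$, measures how far the distribution is from being a straight-line midpoint of two opposite reweightings of itself of chi-square size $\epsilon$. For $N\ge200$, the worst expected regret over programs with one decision lies between universal multiples of $\omega(1/N)$ and $\int_0^{1/N}\omega(s)\,ds/s$. It is therefore $O(1/N)$ if and only if $\omega(\epsilon)=O(\epsilon)$. With $n$ bounded decisions and a cost that is Lipschitz in them, the same polynomial rates hold with $N/(n\ln N)$ in place of $N$. We find the sharp rates for a scale of bounded unimodal families, and show that isoperimetric constants do not control the regret in dimension two.

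*Key words:* data-driven stochastic program; sample average approximation; weighted mean spread; optimal transport

## 1. Introduction

A firm often commits to stock or capacity before it sees the demands for several products. Afterward it substitutes, transships or expedites as best it can. The resulting cost is typically a convex, piecewise linear function of the commitment and the demands. When only a demand sample is available, the usual approach is SAA, which minimizes the average cost over the sample.

The regret of SAA may be of order $1/N$ or of order $1/\sqrt N$, depending on the distribution. When observations are expensive, the difference matters a great deal. For a single product, Levi et al. (2015) identified the relevant property of the distribution. Their weighted mean spread (WMS) multiplies a measure of dispersion by the density at the critical quantile. They closed with three directions: other distribution families, piecewise linear objectives, and a WMS for multivariate demand.

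A demand vector has no critical quantile, and it may have no density. We therefore return to the question behind the WMS: what property of a demand distribution determines the accuracy of SAA? We answer with a condition that is necessary as well as sufficient.

### 1.1. Contributions and Insights

Throughout, costs are jointly convex and 1-Lipschitz in demand, and demand has a finite mean.

**1.1.1. An Exact Formula for the Cost of Ambiguity.** Two distributions can be averaged by mixing them, or by pairing their points and taking midpoints. Over all programs, the largest cost of not knowing which distribution is true *equals* a distance between these two kinds of average (Theorem 1).

**1.1.2. A Necessary and Sufficient Condition.** Applied to small reweightings of the demand distribution, this distance bounds from both sides the worst regret of SAA over programs with one decision (Theorem 2). The constants are universal, and no density, tail or shape assumption is made. Every rate $N^{-\gamma}$, $0<\gamma\le1$, is characterized.

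**1.1.3. A Multivariate WMS.** The law of the optimal shadow prices takes the place of the critical ratio. It defines a WMS that equals the original one for the newsvendor (Proposition 1). The associated bound holds for any number of bounded decisions in which the cost is Lipschitz (Theorem 3).

**1.1.4. Sharp Rates for Distribution Families.** Consider densities $f$ on $\mathbb R^d$ with support of unit diameter and $f^{-1/a}$ convex, where $0\le a\le d-1$. The optimal regret exponent is $\frac12+\frac1{2(d-a)}$ (Theorem 4). Unimodality alone, the case $a=0$, guarantees the rate $1/N$ only when $d=1$.

**1.1.5. The Role of Straight Lines.** One uniformly distributed market-size factor gives the rate $1/N$ for an arbitrary bounded product mix. In contrast, distributions on planar zigzags have uniformly good isoperimetric constants, yet their regret can be of order $N^{-3/4}$ (Section 5).

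### 1.2. Literature Review

Distribution-free guarantees for the newsvendor were given by Levi et al. (2007) and made exact by Besbes and Mouchtaki (2023). Following Levi et al. (2015), distribution-dependent rates were sharpened by Lin et al. (2022) and Lyu et al. (2024). Chen and Ma (2024) obtain all scalar rates between $N^{-1/2}$ and $N^{-1}$. Our lower bound in Theorem 4 embeds a scalar example of their type.

For general programs, fast rates are usually derived from growth or variance conditions on the particular objective (Shapiro et al. 2009, Bartlett and Mendelson 2006). Schultz (1994) verifies strong convexity for recourse problems using a lower bound on the density. Jiang and Pananjady (2026) and Yang and Yuan (2026) give instance-dependent bounds for strongly convex and for linear objectives. Measuring difficulty through a modulus over nearby distributions goes back to Donoho and Liu (1991). Here the distribution is fixed, the program varies, and the modulus is identified geometrically.

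The closest mathematical work concerns the stability of optimal transport. Delalande and Mérigot (2023) and Letrouit and Mérigot (2024) prove variance inequalities for transport potentials. They cover, among other cases, compactly supported log-concave densities and densities bounded above and below on John domains. Those inequalities are forms of the sufficient condition (5) below, so we do not regard these cases as new. Letrouit and Manole (2026) relate such stability bounds to Poincaré inequalities. To our knowledge, a two-sided characterization of the regret has not appeared before.

We borrow several tools. Maximal correlations represent multivariate risk measures (Rüschendorf 2006, Ekeland et al. 2012). The distance in Definition 2 is built on the weak transport cost of Gozlan et al. (2017). Proposition 2 adapts the method of canonical paths (Diaconis and Stroock 1991). Theorem 4 uses the localization lemma of Lovász and Simonovits (1993). Its endpoint $a=d-1$ is the threshold that Chandrasekaran et al. (2009) found for isoperimetry.

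### 1.3. Outline

Section 2 gives the model, and Section 3 states the characterization. Section 4 develops bounds for distribution families, and Section 5 draws implications. Proofs omitted from the text follow the references.

## 2. The Data-Driven Convex Program

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual unit ball $B^*$. The demand $D$ has law $\mu$, and $E\|D\|<\infty$.

A *program with $n$ decisions* consists of a nonempty compact convex set $Q\subset\mathbb R^n$ and a convex function $c:\mathbb R^n\times\mathbb R^d\to\mathbb R$ such that each $c(q,\cdot)$ is 1-Lipschitz. The Lipschitz constant only fixes the unit of cost. After scaling, the class includes all two-stage linear programs with fixed, complete, finite-valued recourse and a random right-hand side.

Write $C(q)=Ec(q,D)$, and let $q^*$ minimize $C$ over $Q$. For any law $P$ with a finite mean, put
$$v(P)=\min_{q\in Q}\int c(q,x)\,dP(x).$$
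Given independent copies $D^1,\dots,D^N$ of $D$, an SAA solution $\hat Q_N$ is a measurable minimizer over $Q$ of $\hat C_N(q)=\frac1N\sum_i c(q,D^i)$. Its *regret* is $C(\hat Q_N)-C(q^*)$. Define
$$R_N(\mu)=\sup E\big[C(\hat Q_N)-C(q^*)\big],$$
where the supremum is over all programs with one decision and all their SAA solutions. The dimension $d$ is unrestricted, and the worst program may depend on $N$.

We write $x\lesssim y$ if $x$ is at most a universal constant times $y$, and $x\asymp y$ if this holds in both directions.

### 2.1. The Scalar WMS

The newsvendor cost is $b(x-q)^++h(q-x)^+$, and $q^*$ is the quantile of order $\beta=b/(b+h)$. For a density $f$, the WMS of Levi et al. (2015) is $\Delta(q^*)f(q^*)$, where
$$\Delta(q^*)=E(D\mid D\ge q^*)-E(D\mid D\le q^*).$$
Their analysis puts the relative regret on the scale $1/(N\Delta(q^*)f(q^*))$.

At $q^*$, the marginal cost of demand is $-h$ with probability $\beta$ and $b$ otherwise. The optimal cost is the largest covariance that $D$ can have with a random variable of that law. This description does not mention quantiles, so it extends to vectors.

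## 3. Weighted Mean Spread-Based Analysis for Demand Vectors

**DEFINITION 1 (Mean Spread).** For a law $\nu$ on $B^*$, let $S(P,\nu)$ be the maximum of $E\langle X,Y\rangle$ over couplings of $X\sim P$ and $Y\sim\nu$. The *mean spread* of $\mu$ at $\nu$ is $\Delta(\mu,\nu)=S(\mu,\nu)-\langle ED,EY\rangle$.

**DEFINITION 2 (Midpoint Defect).** For laws $P,P'$ with finite means and mixture $\mu=(P+P')/2$, let
$$\Gamma(P,P')=\inf E\Big\|D-E\Big[\frac{X+X'}2\,\Big|\,D\Big]\Big\|.\tag{1}$$
The infimum is over all joint laws with $D\sim\mu$, $X\sim P$ and $X'\sim P'$. Also let
$$\Gamma_\nu(P,P')=S(\mu,\nu)-\tfrac12S(P,\nu)-\tfrac12S(P',\nu).$$

In (1), we pair the points of $P$ and $P'$, take midpoints, and may average these further. The defect is the distance still left to the mixture. No program appears in its definition.

**THEOREM 1 (Cost of ambiguity).** *For all $P,P'$ with finite means,*
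$$\sup_{\text{programs}}\Big\{v\Big(\frac{P+P'}2\Big)-\frac{v(P)+v(P')}2\Big\}=\Gamma(P,P')=\sup_\nu\Gamma_\nu(P,P').$$
*The first supremum is unchanged if restricted to piecewise linear programs with one decision.*

We apply this to distributions that a sample can hardly tell apart. Let $\mathcal Z_\epsilon$ be the set of functions $\zeta$ with $E\zeta(D)=0$, $|\zeta|\le1$ and $E\zeta(D)^2\le\epsilon$. Each defines two laws $\mu^\pm=(1\pm\zeta)\mu$.

**DEFINITION 3 (Defect Profile and WMS).** Let
$$\omega(\epsilon)=\sup_{\zeta\in\mathcal Z_\epsilon}\Gamma(\mu^+,\mu^-),\qquad \omega_\nu(\epsilon)=\sup_{\zeta\in\mathcal Z_\epsilon}\Gamma_\nu(\mu^+,\mu^-).$$
When $\Delta(\mu,\nu)>0$, the *weighted mean spread* of $\mu$ at $\nu$ is
$$W(\mu,\nu)=\Delta(\mu,\nu)\,\liminf_{\epsilon\to0}\frac{\epsilon}{2\omega_\nu(\epsilon)}.$$

Both profiles are finite and nondecreasing, and $\omega=\sup_\nu\omega_\nu$ by Theorem 1.

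The weight has a concrete form when $\nu$ has finitely many atoms $y_1,\dots,y_m$, with $m\ge2$ and masses $\nu_i$. Kantorovich duality gives
$$S(P,\nu)=\inf_{\varphi\in\mathbb R^m}\Phi_P(\varphi),\qquad \Phi_P(\varphi)=\int\max_i\big(\langle x,y_i\rangle-\varphi_i\big)\,dP+\sum_i\nu_i\varphi_i.\tag{2}$$

**PROPOSITION 1.** *Suppose $\Phi_\mu$ is twice differentiable at a minimizer, with a Hessian $\Lambda$ whose kernel consists of the constant vectors. Let $\lambda=\min\{u^\top\Lambda u:\operatorname{Var}_\nu(u)=1\}$. Then $\omega_\nu(\epsilon)\sim\epsilon/(2\lambda)$ as $\epsilon\to0$, and hence $W(\mu,\nu)=\Delta(\mu,\nu)\lambda$.*

The maximum in (2) divides demand space into cells. For regular densities, $\Lambda$ is the Laplacian of the graph of these cells. The weight of an edge is the integral of the density over the common face, divided by the Euclidean distance $|y_i-y_j|$ (Kitagawa et al. 2019). Thus the WMS is a spread times a spectral gap.

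For the newsvendor, with $f$ positive and continuous at $q^*$,
$$\Delta(\mu,\nu)=(b+h)\beta(1-\beta)\Delta(q^*),\qquad \lambda=\frac{f(q^*)}{(b+h)\beta(1-\beta)}.$$
Their product is exactly the scalar WMS.

The next theorem is our main result.

**THEOREM 2 (Two-sided bound).** *For every dimension, norm and law $\mu$ with a finite mean, and every $N\ge200$,*
$$\omega(1/N)\ \lesssim\ R_N(\mu)\ \lesssim\ \int_0^{1/N}\frac{\omega(s)}s\,ds.\tag{3}$$
*Moreover, there are a program with one decision and a function $\zeta\in\mathcal Z_{1/N}$ such that every method has expected regret at least $\omega(1/N)/64$ under $\mu^+$ or under $\mu^-$.*

Because $\omega$ is nondecreasing, we obtain the following.

**COROLLARY 1 (Characterization).** *For $0<\gamma\le1$, we have $R_N(\mu)=O(N^{-\gamma})$ if and only if $\omega(\epsilon)=O(\epsilon^\gamma)$. For $\gamma=1$,*
$$\sup_{N\ge200}NR_N(\mu)\ \asymp\ \sup_{\epsilon\le1/200}\frac{\omega(\epsilon)}\epsilon.$$

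Now fix a program with any number of decisions. At $q^*$ there is a measurable subgradient $(s(x),y(x))\in\partial c(q^*,x)$ with $\langle Es(D),q-q^*\rangle\ge0$ for all $q\in Q$ (see EC.4). The vector $y(D)$ holds the shadow prices of demand. We call its law $\nu$ a *price law* of the program.

**THEOREM 3 (Several decisions).** *Suppose $Q$ lies in the unit ball of a norm on $\mathbb R^n$, and each $c(\cdot,x)$ is $M$-Lipschitz on $Q$ in that norm. Let $B\in(0,4M]$ bound the oscillation of $c(q,\cdot)-c(q^*,\cdot)$ on the support of $\mu$, for all $q\in Q$. Let $\nu$ be a price law, let $0<\delta<1$, and put $k=n\ln(12MN/B)+\ln(1/\delta)$. With probability at least $1-\delta$,*
$$C(\hat Q_N)-C(q^*)\le2\,\omega_\nu\Big(\frac{8k}N\Big)+\frac{11Bk}N.$$

One may always take $B=4M$, or twice the diameter of the support if that is smaller and positive. Since $\omega_\nu\le\omega$, every rate in Corollary 1 carries over with $N/k$ in place of $N$. If $0<W(\mu,\nu)<\infty$, the first term is at most
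$$\frac{(8+o(1))\,k\,\Delta(\mu,\nu)}{N\,W(\mu,\nu)}.$$
This bound depends only on the program's own price law, and it allows heavy tails.

Some dependence on $M$ is unavoidable when $n\ge2$, as an example in the style of Feldman (2016) shows. Let $D$ be uniform on $[-1,1]^d$, with $d=2^N$ and the maximum norm. Theorem 4 below gives $\omega(\epsilon)\lesssim\epsilon$. Let $Q$ be the unit disk, choose distinct unit vectors $e_1,\dots,e_d$ in the plane, and set
$$c(q,x)=\max_i\big(x_i+M(\langle e_i,q\rangle-1)\big)^+$$
with $M$ large. With probability at least $1/2$, some coordinate $i$ is negative in every observation. Then $e_i$ is an SAA solution with regret $1/4$.

## 4. Geometric Bounds on the Defect Profile

A *pair* consists of a program and two decisions $q,q'$. To it we attach
$$G=c(q',\cdot)-c(q,\cdot),\qquad j=\frac{c(q,\cdot)+c(q',\cdot)}2-c\Big(\frac{q+q'}2,\cdot\Big)\ge0,\qquad J=Ej(D).$$
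Functions of demand are regarded as random variables under $\mu$. Put
$$[G]_\epsilon=\sup_{\zeta\in\mathcal Z_\epsilon}E[\zeta G].$$
This seminorm vanishes on constants. It is at most $E|G|$ and at most $\sqrt{\epsilon\operatorname{Var}G}$.

**LEMMA 1.** *With the supremum over all pairs,*
$$\omega(\epsilon)=\sup\big\{\tfrac12[G]_\epsilon-J\big\}.\tag{4}$$

Maximizing over $J$ gives a sufficient condition:
$$\operatorname{Var}G\le A_0^2+A_1J\ \text{ for all pairs}\quad\Longrightarrow\quad\omega(\epsilon)\le\frac{A_0\sqrt\epsilon}2+\frac{A_1\epsilon}{16}.\tag{5}$$
We verify it one line segment at a time.

**LEMMA 2 (Segment Lemma).** *For every pair and all $x,x'\in\mathbb R^d$,*
$$|G(x)-G(x')|^2\le32\int_{[x,x']}j\,ds,$$
*where $ds$ is length in the norm $\|\cdot\|$.*

**PROPOSITION 2.** *Suppose two independent copies $D,D'$ can be joined by a random polygonal path with a random number $k$ of segments. Suppose also that, for every Borel set $V$,*
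$$E\big[k\cdot(\text{length traveled in }V)\big]\le A\,\mu(V).$$
*Then $\operatorname{Var}G\le16AJ$ for every pair, and $\omega(\epsilon)\le A\epsilon$.*

*Proof.* By Lemma 2 and the Cauchy–Schwarz inequality,
$$\operatorname{Var}G=\tfrac12E\big(G(D)-G(D')\big)^2\le16\,E\Big[k\int_{\text{path}}j\,ds\Big]\le16AJ.$$
Now apply (5). Q.E.D.

### 4.1. Sharp Rates for Unimodal Families

For $a>0$, let $\mathbb F_a$ be the family of densities $f$ on $\mathbb R^d$ for which $f^{-1/a}$ is convex, with value $+\infty$ where $f=0$. Let $\mathbb F_0$ be the family of quasi-concave densities. The families shrink as $a$ grows, and each contains all log-concave densities.

**THEOREM 4 (Unimodal bound).** *Let $0\le a\le d-1$ and $\gamma=\frac12+\frac1{2(d-a)}$. Consider the laws with density in $\mathbb F_a$ and support of diameter at most one.*

*(i) Each such law satisfies $\omega(\epsilon)\lesssim\epsilon^\gamma$ for $\epsilon\le1$. Hence $R_N(\mu)\lesssim N^{-\gamma}$ for $N\ge200$.*

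*(ii) Take the $\ell_1$ norm and the pooled newsvendor $c(q,x)=|x_1+\dots+x_d-q|$, with $Q=[0,1]$. For every $N$ and every method, one of these laws gives expected regret $\gtrsim N^{-\gamma}$.*

The constants depend on neither $d$ nor $a$. On this scale of families, a uniform rate $1/N$ begins exactly at $a=d-1$. That family also contains heavy-tailed laws.

**COROLLARY 2.** *Let $\mu$ have a finite mean and a density in $\mathbb F_{d-1}$. If $\Pr(\|D\|>r)\le\epsilon\le1/2$, then*
$$\omega(\epsilon)\lesssim\epsilon r+E(\|D\|-r)^+.$$
*If $\Pr(\|D\|>r)$ is of exact order $r^{-\theta}$, with $\theta>1$, then $R_N(\mu)$ is of exact order $N^{-(1-1/\theta)}$, with constants depending on $\mu$.*

This covers the multivariate Student and Pareto laws with tail index $\theta>1$, which belong to $\mathbb F_{d+\theta}$.

## 5. Implications of the Characterization

### 5.1. Scalar Demand

When $d=1$, $S(P,\nu)$ is the integral of the product of the two quantile functions. Every nondecreasing function from $(0,1)$ to $[-1,1]$ is an average of steps from $-1$ to $1$. Hence laws $\nu$ on $\{-1,1\}$ suffice in Theorem 1. Up to a term linear in demand, these are the price laws of newsvendors with $b+h=2$. In the sense of Theorem 1, no convex objective with scalar demand is harder than the hardest newsvendor.

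Suppose the density $f$ is continuous and positive on an open interval of full mass. Let $F$ be the cdf, and let $\Theta=\sup F(1-F)/f$. Proposition 1, and Proposition 2 with a single segment, give
$$\Theta\le\sup_\epsilon\frac{\omega(\epsilon)}\epsilon\le2\Theta.$$
Thus $R_N(\mu)=O(1/N)$ exactly when $\Theta<\infty$. This is Cheeger's isoperimetric inequality on the line.

### 5.2. Common Factors

Let $D=x_0+UZ$, where $x_0$ is fixed and $\|Z\|\le1$. Suppose that, given $Z$, the market size $U\in[0,1]$ has a density of at least $\kappa>0$ on $[0,1]$. Join $D$ to $D'$ through $x_0$. Each leg has expected length at most $\mu(V)/\kappa$ in a set $V$. Proposition 2 therefore gives
$$\omega(\epsilon)\le4\epsilon/\kappa.$$
The product mix $Z$ is arbitrary. It may be discrete, in which case $D$ has no density for $d\ge2$.

Independent sources of demand can be combined. Suppose $D$ is a sum of independent vectors that satisfy the hypothesis of Proposition 2 with constants $A_i$. Apply the variance bound to each summand given the others, and add the results by the Efron–Stein inequality. This gives $\omega(\epsilon)\le\epsilon\sum_iA_i$.

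### 5.3. Isoperimetry Does Not Control the Regret

Section 5.1 suggests that an isoperimetric constant might serve as the multivariate WMS. The next example rules this out.

Divide $[0,1]$ into $k\ge2$ equal intervals $I_1,\dots,I_k$. For $u\in I_i$, let $z(u)=(-1)^i\operatorname{dist}(u,\partial I_i)$. Let $\mu_k$ be the law of $(U,z(U))$ in the Euclidean plane, where $U$ is uniform on $[0,1]$.

This law is a $\sqrt2$-Lipschitz image of the uniform law. It therefore satisfies Cheeger, Poincaré and logarithmic Sobolev inequalities with constants independent of $k$.

**PROPOSITION 3.** *For $N\ge\max(k^4,200)$, we have $R_N(\mu_k)\asymp k/N$. In particular, $R_N(\mu_k)\asymp N^{-3/4}$ when $N=k^4\ge200$.*

Bending the support of a distribution can thus increase the regret by an arbitrarily large factor while barely changing distances. The number of segments cannot be dropped from Proposition 2.

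## 6. Conclusions

For jointly convex costs that are Lipschitz in demand, the worst-case polynomial rate of SAA with one decision is determined by the midpoint defect of the demand distribution. Evaluated at the price law of a given program, the same construction extends the WMS to demand vectors and piecewise linear objectives.

Two gaps remain. With several decisions, our upper bound carries a factor $n\ln N$, and we have not determined the exact dependence on $n$ for each distribution. Also, our converse concerns the worst program at each sample size. We have not characterized the distributions for which each fixed program has regret $O(1/N)$ with its own constant.

# Proofs

An overbar denotes a sample average. We use two operations repeatedly. A pair can be restricted to the line through its decisions, which gives a program with one decision. Also, adding a linear function of the decision to $c$ changes neither $[G]_\epsilon$ nor $J$.

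## EC.1. Proofs of Theorem 1 and Lemma 1

*Theorem 1.* Let $\mu=(P+P')/2$. Call $v(\mu)-\frac12v(P)-\frac12v(P')$ the *gap* of a program. We prove a cycle of three inequalities.

First, every gap is at most $\Gamma$. Let $q,q'$ be optimal for $P,P'$, and take any joint law in (1). Put $V=E[(X+X')/2\mid D]$. The Lipschitz property and Jensen's inequality give
$$v(\mu)\le Ec\Big(\frac{q+q'}2,V\Big)+E\|D-V\|\le\frac{v(P)+v(P')}2+E\|D-V\|.$$

Second, $\Gamma\le\sup_\nu\Gamma_\nu$. We have
$$\Gamma=\inf_\pi\max_y E_\pi\big\langle y(D),\,D-(X+X')/2\big\rangle.$$
Here $\pi$ ranges over the convex set of joint laws, and $y$ over the $B^*$-valued elements of $L^\infty(\mu)$. The latter set is convex and weak-star compact. The objective is affine in each argument and weak-star continuous in $y$. The minimax theorem of Fan (1953) thus lets us exchange the infimum and the maximum.

Fix $y$, and let $\nu$ be the law of $y(D)$. Then $E\langle y(D),D\rangle\le S(\mu,\nu)$. By drawing $X$ and $X'$ conditionally on $y(D)$, we can attain $S(P,\nu)$ and $S(P',\nu)$ simultaneously. The infimum over $\pi$ is therefore at most $\Gamma_\nu$.

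Third, the gaps of piecewise linear programs with one decision have supremum at least $\Gamma_\nu$. Rounding $Y$ by at most $\eta$ in the dual norm changes $S(P,\nu)$ by at most $\eta E\|X\|$. So we may assume that $\nu$ has finite support.

Choose $\eta$-minimizers $\varphi^0,\varphi^1$ in (2) for $P,P'$. Set $\varphi^q=(1-q)\varphi^0+q\varphi^1$, $Q=[0,1]$, and
$$c(q,x)=\max_i\big(\langle x,y_i\rangle-\varphi_i^q\big)+\sum_i\nu_i\varphi^q_i.$$
By (2), $v(\mu)\ge S(\mu,\nu)$, while $v(P)\le S(P,\nu)+\eta$ and $v(P')\le S(P',\nu)+\eta$. The gap is at least $\Gamma_\nu-\eta$. Q.E.D.

*Lemma 1.* For any pair and any $\zeta\in\mathcal Z_\epsilon$,
$$C\Big(\frac{q+q'}2\Big)-\frac12\int c(q,\cdot)\,d\mu^+-\frac12\int c(q',\cdot)\,d\mu^-=\frac12E[\zeta G]-J.$$
If $q,q'$ are optimal for $\mu^+,\mu^-$, the left side is at least the gap.

Conversely, given any pair, restrict the program to $[q,q']$ and add a linear term that makes the midpoint optimal for $\mu$. The left side is then at most the gap of the new program. Theorem 1 completes the proof. Q.E.D.

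## EC.2. Proof of Proposition 1

Let $\varphi^*$ be the minimizer. By differentiability, the maximizing index $i(x)$ in (2) is almost surely unique, and $\Pr(i(D)=i)=\nu_i$.

Replacing $\varphi^*$ by $\varphi^*+u$ changes the maximum by $-u_{i(x)}+e_u(x)$, where
$$0\le e_u\le2\|u\|_\infty,\qquad Ee_u=\tfrac12u^\top\Lambda u+o(|u|^2).$$
In particular, $Ee_u^2=O(|u|^3)$.

For $\zeta\in\mathcal Z_\epsilon$, put $z_i=E[\zeta\mathbf 1_{\{i(D)=i\}}]$. For $|u|=O(\sqrt\epsilon)$, uniformly in $\zeta$,
$$\Phi_{\mu^\pm}(\varphi^*+u)-\Phi_{\mu^\pm}(\varphi^*)=\mp\langle u,z\rangle+E[(1\pm\zeta)e_u]=\mp\langle u,z\rangle+\tfrac12u^\top\Lambda u+o(\epsilon).$$
The left side is convex in $u$ and unchanged by adding constants to $u$. Its minimum is therefore $-\frac12z^\top\Lambda^\dagger z+o(\epsilon)$, where $\Lambda^\dagger$ is the pseudoinverse. The two values $\Phi_{\mu^\pm}(\varphi^*)$ average to $S(\mu,\nu)$. Hence
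$$\Gamma_\nu(\mu^+,\mu^-)=\tfrac12z^\top\Lambda^\dagger z+o(\epsilon).$$
For small $\epsilon$, the attainable $z$ are exactly those with $\sum z_i=0$ and $\sum z_i^2/\nu_i\le\epsilon$. The maximum of $z^\top\Lambda^\dagger z$ on this set is $\epsilon/\lambda$. Q.E.D.

## EC.3. Proof of Theorem 2

We first control events that a sample may miss entirely. An *excess function* is a function $H=(g_1-g_2)^+$, with $g_1,g_2$ convex and 1-Lipschitz. If $H$ is one, so is $(H-s)^+$ for $s\ge0$.

Each excess function defines the cost
$$c_H(s,x)=\max\{g_1(x)-s,\ g_2(x)\}.$$
This cost is jointly convex and 1-Lipschitz in $x$. It equals $g_2+(H-s)^+$ for $s\ge0$. Let
$$T(\epsilon)=\sup\{EH: H\text{ an excess function},\ \Pr(H>0)\le\epsilon\}.$$

**LEMMA EC.1.** *For $\epsilon\le1/2$, we have $T(\epsilon)\le4\sum_{k\ge0}\omega(2^{1-k}\epsilon)$.*

*Proof.* Suppose $\Pr(H>0)\le p\le1/2$. Let $\zeta$ equal 1 on $\{H>0\}$. Elsewhere, let it equal the constant that makes its mean zero. Then $\zeta\in\mathcal Z_{2p}$.

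For $c_H$ and the decisions $q=s$, $q'=0$, we have $G=\min(H,s)$. Also $j\le G/2$ everywhere, and $j=0$ on $\{H\ge s\}$. By (4),
$$s\Pr(H\ge s)\le2\omega(2p).\tag{EC.1}$$

Now suppose $\Pr(H>0)\le\epsilon$. Put $p_k=2^{-k}\epsilon$ and $s_k=\min\{s\ge0:\Pr(H>s)\le p_k\}$, so that $s_0=0$. If $s_{k+1}>s_k$, then $\Pr(H\ge s_{k+1})\ge p_{k+1}$. Applying (EC.1) to $(H-s_k)^+$ gives
$$(s_{k+1}-s_k)\,p_{k+1}\le2\omega(2p_k).$$
The result follows from $EH\le\sum_k(s_{k+1}-s_k)p_k$. Q.E.D.

The next lemma makes the coefficient of $J$ in a bound on $[G]_\epsilon$ as small as we wish. It is needed for both sides of (3).

**LEMMA EC.2.** *Let $K\ge1$. Suppose $T(\epsilon)\le\Omega$, and $[G]_\epsilon\le K(J+\Omega)$ for every pair. Then, for every pair and $0<\eta\le1/3$,*
$$[G]_\epsilon\le20K(\eta J+\eta^{-3}\Omega).$$

*Proof.* Write $c_t=c(t,\cdot)$ for a program with one decision. Suppose the slope of $C$ increases by at most $\sigma$ inside $[t,t']$. Divide this interval into $k$ equal parts. The values of $J$ for the parts sum to at most $(t'-t)\sigma/(4k)$. By the hypothesis,
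$$[c_{t'}-c_t]_\epsilon\le K\Big(\frac{(t'-t)\sigma}{4k}+k\Omega\Big).\tag{EC.2}$$

*Step 1: excess functions.* Let $H$ be an excess function with $EH>0$, and put $s=EH/\epsilon$. Decompose
$$H=\min(H,\eta^2s)+\big\{(H-\eta^2s)^+-(H-s)^+\big\}+(H-s)^+.$$
The first term has variance at most $\eta^2sEH$, so its seminorm is at most $\eta EH$.

For the second term, apply (EC.2) to $c_H$ on $[\eta^2s,s]$, with $k=\lceil\eta^{-3}\rceil$. Here we may take $\sigma=\Pr(H>\eta^2s)\le\epsilon/\eta^2$.

The third term has mean at most $\Omega$, because $\Pr(H>s)\le\epsilon$. Together these give
$$[H]_\epsilon\le K(2\eta EH+3\eta^{-3}\Omega).\tag{EC.3}$$
This also holds when $EH=0$.

*Step 2: general pairs.* Parametrize the pair by $[0,1]$, and normalize so that $C(0)=C(1)=0$. Then $C(1/2)=-J$, and convexity gives $-2J\le C\le0$ on $[0,1]$. The slopes on $[\eta,1-\eta]$ thus lie between $-2J/\eta$ and $2J/\eta$.

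For $G_0=c_{1-\eta}-c_\eta$, inequality (EC.2) with $k=\lceil\eta^{-2}\rceil$ yields
$$[G_0]_\epsilon\le K(\eta J+2\eta^{-2}\Omega).$$
Put $\tau=\eta/(1-\eta)\le1/2$, and define
$$H_1=(1-\tau)c_1+\tau c_\eta-c_{1-\eta},\qquad H_0=(1-\tau)c_0+\tau c_{1-\eta}-c_\eta.$$
Both are nonnegative by convexity. They are therefore excess functions, and their means are at most $2J$.

Since $(1-\tau)G=H_1-H_0+(1+\tau)G_0$, inequality (EC.3) gives
$$[G]_\epsilon\le2[H_1]_\epsilon+2[H_0]_\epsilon+3[G_0]_\epsilon\le K(19\eta J+18\eta^{-3}\Omega).$$
Q.E.D.

**LEMMA EC.3.** *Let $G$ be integrable, and let $\rho>0$ satisfy $[G]_\epsilon\le\rho$. There is a constant $m$ with the following property. If $w$ is $G-m$ clipped to $[-\rho/\epsilon,\rho/\epsilon]$, and $u=G-m-w$, then*
$$Ew=0,\qquad Ew^2\le\rho^2/\epsilon,\qquad E|u|\le\rho,\qquad \Pr(u\ne0)\le\epsilon.$$
*In particular, $|m-EG|\le\rho$.*

*Proof.* Choose $m$ by continuity so that $Ew=0$. The function $\zeta=\epsilon w/\rho$ has mean zero and satisfies $|\zeta|\le1$. Moreover,
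$$E[\zeta G]=(\rho/\epsilon)E\zeta^2+E|u|.$$
If $E\zeta^2>\epsilon$, testing with $\zeta\sqrt{\epsilon/E\zeta^2}$ would give $[G]_\epsilon>\rho$. Hence $\zeta\in\mathcal Z_\epsilon$, which bounds $Ew^2$ and $E|u|$. Finally, $|\zeta|=1$ wherever $u\neq0$. Q.E.D.

### Upper bound

Let $\epsilon=1/(4N)$. By Lemma EC.1 and the monotonicity of $\omega$,
$$\omega(\epsilon)+T(\epsilon)\lesssim\int_0^{1/N}\omega(s)\,\frac{ds}s.$$
It suffices to show that the expected regret is $\lesssim\Omega$ for any finite $\Omega>\omega(\epsilon)+T(\epsilon)$. By (4), Lemma EC.2 applies with $K=2$.

Normalize so that $q^*=0$ and $C(0)=0$. By symmetry, it suffices to bound the regret on the event $\hat Q_N>0$. For $k\ge0$, put
$$r_k=2^kA\Omega,\qquad \eta_k=(\Omega/r_k)^{1/4},\qquad \rho_k=81\eta_kr_k.$$
Choose the universal constant $A$ so large that $\rho_k\le r_k/500$.

Let $q_k>0$ be the point of $Q$ at which $C(q_k)=r_k$. Indices for which no such point exists can be omitted. The expected regret on this side is at most
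$$r_1+\sum_{k\ge1}2r_k\Pr(\hat Q_N\ge q_k).\tag{EC.4}$$
Every pair in $[0,q_k]$ has $J\le r_k$. Lemma EC.2 then gives $[G]_\epsilon\le80\eta_kr_k$.

*Step 1: one envelope for all scales.* Define
$$H(x)=c(q_0,x)+\frac N{100}C(q_0)-\min_{q\in Q,\ q\ge q_0}\Big\{c(q,x)+\frac N{100}C(q)\Big\}.$$
Partial minimization preserves convexity and the Lipschitz property. Thus $H$ is an excess function.

If $H(x)>0$, the convex function in braces is smaller at some $q>q_0$ than at $q_0$. It is then smaller at $q_0$ than at $0$, so
$$c(q_0,x)-c(0,x)<-Nr_0/100.$$
Apply Lemma EC.3 to this difference, with $\rho=\rho_0$. Outside a set of probability at most $\epsilon$, the difference is at least $r_0-\rho_0-4N\rho_0\ge-Nr_0/100$. Hence $\Pr(H>0)\le\epsilon$, and so $EH\le\Omega$.

*Step 2: deviations at one scale.* For $k\ge1$, let $G_k=c(q_k,\cdot)-c(q_0,\cdot)+H$. Then
$$G_k\ge-\frac{Nr_k}{100},\qquad \frac{r_k}2\le EG_k\le r_k,\qquad [G_k]_\epsilon\le\rho_k.$$
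Write $G_k=m+w+u$ as in Lemma EC.3, with $\rho=\rho_k$. We have $3r_k/8\le m\le2r_k$. Since $N\ge200$, it follows that $u^-\le Nr_k/50$.

If $\hat Q_N\ge q_k$, then $\hat C_N(q_k)\le\hat C_N(q_0)$, and so $\bar G_k\le\bar H$. At least one of the following events must then occur:
$$\bar H\ge r_k/8,\qquad \bar w\le-r_k/8,\qquad \overline{u^-}\ge r_k/8.$$

For the second event, use $|w|\le4N\rho_k$ and $Ew^2\le4N\rho_k^2$. Bernstein's inequality bounds its probability by
$$\exp\Big(-\frac{(r_k/8)^2}{8\rho_k^2+\rho_kr_k/3}\Big)\lesssim\eta_k^6.$$

For the third event, use the Chernoff bound $\Pr(\Sigma\ge t)\le(eE\Sigma/t)^t$ for a sum $\Sigma$ of independent variables in $[0,1]$. Take the variables $50u^-(D^i)/(Nr_k)$ and $t=25/4$. The probability is at most $(8e\rho_k/r_k)^{25/4}\lesssim\eta_k^6$.

*Step 3: summation.* We have
$$\sum_kr_k\eta_k^6=\Omega\sum_k(2^kA)^{-1/2}\lesssim\Omega,\qquad \sum_kr_k\Pr(\bar H\ge r_k/8)\le16E\bar H\le16\Omega.$$
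Thus (EC.4) is $\lesssim\Omega$.

### Lower bound

Write $R=R_N(\mu)$, and now let $\epsilon=1/N$.

*Step 1: $T(\epsilon)\le4R$.* Let $H$ be an excess function with $\Pr(H>0)\le1/N$. Consider the cost $c_H(s,x)+\eta s$ on $[0,s_1]$, where $\eta>0$.

With probability at least $(1-1/N)^N\ge1/4$, the function $H$ vanishes on the whole sample. The unique SAA solution is then $s=0$. Its regret is at least $EH-E(H-s_1)^+-\eta s_1$. Let $\eta\to0$, and then $s_1\to\infty$.

*Step 2: $[G]_\epsilon\lesssim J+R$ for every pair.* Parametrize the pair by $Q=[-1,1]$. After a reflection if necessary, $G'=c(1,\cdot)-c(0,\cdot)$ satisfies $\rho:=[G']_\epsilon\ge\frac12[G]_\epsilon$. We may assume $\rho>0$.

Write $G'=m+w+u$ as in Lemma EC.3. Both $u^+$ and $u^-$ are excess functions, each positive with probability at most $\epsilon$. Step 1 gives $E|u|\le8R$.

Put $\kappa=1/(96\cdot288)$. If $E|u|>\kappa\rho$ or $J>\rho/192$, the claim follows. Suppose neither holds.

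Let $\sigma^2=E\bar w^2=Ew^2/N$. From $\rho\le\sigma+E|u|$ we get $\sigma\ge\rho/2$. Since $|w|\le N\rho$,
$$E\bar w^4\le3\sigma^4+\rho^2\sigma^2\le7\sigma^4.$$
Hölder's inequality gives $E|\bar w|\ge\sigma/\sqrt7$. As $E\bar w=0$, the negative part of $\bar w$ has mean at least $\sigma/6$. The Paley–Zygmund inequality then yields
$$\Pr(\bar w\le-\rho/24)\ge1/144.$$
By Markov's inequality, $\Pr(|\bar u-Eu|\ge\rho/48)\le96\kappa=1/288$. Therefore
$$\Pr\big(\bar G'-EG'<-\rho/48\big)\ge1/288.$$

Add a linear term to the cost so that $C(0)-C(-1)=\rho/96$. Then $EG'=\rho/96+2J\le\rho/48$. With probability at least $1/288$, we thus have $\hat C_N(1)<\hat C_N(0)$. On that event every SAA solution is positive, and its regret is at least $\rho/96$. Hence $R\ge\kappa\rho$, which proves the claim.

*Step 3: conclusion.* Steps 1 and 2 verify the hypotheses of Lemma EC.2 with $\Omega=4R$ and a universal $K$. Taking $\eta=1/(10K)$ shows that $\frac12[G]_\epsilon-J\lesssim R$ for every pair. By (4), $\omega(1/N)\lesssim R$.

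### Arbitrary methods

Assume $\omega(1/N)>0$, since otherwise there is nothing to prove. By Theorem 1, some $\zeta\in\mathcal Z_{1/N}$ and some program with one decision have a gap of at least $\omega(1/N)/2$. For every decision, the regrets under $\mu^+$ and $\mu^-$ then sum to at least $\omega(1/N)$.

The Hellinger affinity of the two laws is $E\sqrt{1-\zeta^2}\ge1-1/N$. By Le Cam's inequality, their $N$-fold products overlap in mass at least $\frac12(1-1/N)^{2N}\ge1/32$. The two expected regrets therefore sum to at least $\omega(1/N)/32$. Q.E.D.

## EC.4. Proof of Theorem 3

We first check that a price law exists. For a finite convex expectation, $\partial C(q^*)$ consists of the means of integrable selections of $\partial_qc(q^*,D)$ (Shapiro et al. 2009, Chapter 7). Optimality thus provides $s$. Each partial subgradient of a finite convex function extends to a full subgradient, and a measurable selection provides $y$. The Lipschitz property gives $y(x)\in B^*$.

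For $q\in Q$ and any $X\sim P$ coupled with $D$, the subgradient inequality gives
$$Ec(q,X)\ge C(q^*)+E\langle y(D),X-D\rangle.$$
Optimizing the coupling shows that $v(P)\ge v(\mu)+S(P,\nu)-S(\mu,\nu)$. Hence, for $\zeta\in\mathcal Z_\epsilon$, the gap of the program at $\mu^\pm$ is at most $\omega_\nu(\epsilon)$.

Fix $q\in Q$. Put $G=c(q,\cdot)-c(q^*,\cdot)$, $r=EG$ and $\sigma^2=\operatorname{Var}G$. Using $q^*$ under $\mu^+$ and $q$ under $\mu^-$ shows that the gap is at least $\frac12E[\zeta G]-\frac r2$. Thus
$$[G]_\epsilon\le r+2\omega_\nu(\epsilon).$$
If $\sigma\ge B\sqrt\epsilon$, then $\sqrt\epsilon(G-r)/\sigma$ belongs to $\mathcal Z_\epsilon$. In either case,
$$\sigma\sqrt\epsilon\le r+2\omega_\nu(\epsilon)+B\epsilon.$$
Take $\epsilon=8k/N$. By Bernstein's inequality, with probability at least $1-e^{-k}$,
$$\bar G\ge r-\sigma\sqrt{2k/N}-\frac{Bk}N\ge\frac r2-\omega_\nu(\epsilon)-\frac{5Bk}N.$$

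The set $Q$ contains a net of mesh $B/(4MN)$ with at most $(12MN/B)^n$ points. With probability at least $1-\delta$, the last inequality holds at all of them.

At the net point nearest to $\hat Q_N$, we have $\bar G\le B/(4N)$. The regret of that point differs from the regret of $\hat Q_N$ by at most $B/(4N)$. Since $k\ge1$, the theorem follows. Q.E.D.

## EC.5. Proof of Lemma 2

Parametrize the line through $x,x'$ by length, with the two points at $0$ and $L$. Put $g=\frac12(c(q,\cdot)+c(q',\cdot))$.

For $s>0$, apply joint convexity to the points $(q,t-s)$ and $(q',t+s)$. Apply it again with $s$ replaced by $-s$. The two inequalities give
$$|G(t+s)-G(t-s)|\le4j(t)+2\{g(t+s)+g(t-s)-2g(t)\}.$$
Integrate over $t\in[0,L]$, and write $I=\int_0^Lj\,dt$.

Because $g$ is 1-Lipschitz, the term in braces integrates to at most $2s^2$. Because $G$ is 2-Lipschitz, the integral of $G(t+s)-G(t-s)$ is within $4s^2$ of $2s(G(L)-G(0))$. Therefore
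$$|G(L)-G(0)|\le2I/s+4s.$$
The infimum over $s>0$ is $\sqrt{32I}$. Q.E.D.

## EC.6. Proofs of Theorem 4 and Corollary 2

Put $\alpha=d-a\ge1$.

### Part (i)

We show that, for every pair and $0<r\le1$,
$$\operatorname{Var}G\le192r^2+768r^{1-\alpha}J.\tag{EC.5}$$
Part (i) then follows from (5), with $r=\epsilon^{1/(2\alpha)}$, and Theorem 2.

*Case $a=0$.* The law is a mixture of uniform laws on nested convex sets. Their closures share a point $x_0$. Polar coordinates give the representation $D=x_0+UZ$ of Olshen and Savage (1970). Here $\|Z\|\le1$, and $U$ is independent of $Z$ with cdf $u^d$ on $[0,1]$.

Use the Lipschitz bound for $u\le r$ and Lemma 2 for $u\ge r$. This gives
$$E\big(G(D)-G(x_0)\big)^2\le8r^2+64\,E\int_r^1j(x_0+uZ)\,du\le8r^2+64r^{1-d}J.$$

*Case $a>0$.* Write $f=\psi^{-a}$, and let $O$ be the interior of the support. Replace $\psi$ on $O$ by the convex function $\psi+\eta/\operatorname{dist}(\cdot,\partial O)$. The resulting functions $f_\eta$, set to zero outside $O$, are continuous and increase to $f$ almost everywhere as $\eta\to0$. We may therefore assume that $f$ is continuous on $\mathbb R^d$.

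The localization lemma of Lovász and Simonovits (1993) concerns two lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. It provides a segment $x_t=(1-t)x+tx'$ and an affine function $\ell\ge0$ on $[0,1]$. Along this segment, both functions have positive integrals against $\ell(t)^{d-1}dt$.

Subtract a median from $G$. It suffices to prove
$$E(G^+)^2\le96r^2+384r^{1-\alpha}J,$$
since the same argument applies to $-G$. Suppose this fails. For a small $\tau>0$, both
$$\Big\{\big((G-\tau)^+\big)^2-96r^2-384r^{1-\alpha}j\Big\}f\qquad\text{and}\qquad\Big\{\mathbf 1_{\{G<\tau\}}-\tfrac13\Big\}f$$
have positive integrals. Apply the localization lemma to them.

Discard the part of the segment on which $f$ vanishes. Reparametrize the rest by $[0,1]$ so that $\ell$ is nondecreasing. Its length is at most one. Let $p$ be the probability density proportional to $\ell(t)^{d-1}f(x_t)$, and let $F$ be its cdf.

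Up to a constant, $p=\ell^{\alpha-1}\chi$, where $\chi(t)=(\psi(x_t)/\ell(t))^{-a}$ is quasi-concave. Fix $t\in[r,1)$. There are two possibilities.

- If $\chi\le\chi(t)$ on $(0,t)$, then $p\le p(t)$ there, and $F(t)\le p(t)$.
- Otherwise $\chi\le\chi(t)$ on $(t,1)$. Since $\ell\le\ell(t)/r$ there, $1-F(t)\le r^{1-\alpha}p(t)$.

Thus $F(1-F)\le r^{1-\alpha}p$ on $[r,1)$.

Let $t,t'$ be independent with density $p$. The second positive integral shows that $G(x_{t'})<\tau$ with probability at least $1/3$. Replacing $t,t'$ by $\max(t,r),\max(t',r)$ changes $G(x_t)-G(x_{t'})$ by at most $4r$. Lemma 2 now gives
$$\begin{aligned}
E\big((G(x_t)-\tau)^+\big)^2&\le3E\big(G(x_t)-G(x_{t'})\big)^2\\
&\le96r^2+384\int_r^1F(s)(1-F(s))\,j(x_s)\,ds\\
&\le96r^2+384r^{1-\alpha}Ej(x_t).
\end{aligned}$$
This contradicts the first positive integral and proves (EC.5).

### Part (ii)

We work on the simplex $\{x\ge0:s\le1\}$, where $s=\sum_ix_i$. Scaling by $1/2$ at the end gives diameter at most one.

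Let $P_\eta$ be uniform on the part where $s\le\eta$. Let $P$ have density proportional to $s^{-a}$. Under $P$, total demand has cdf $s^\alpha$.

Fix $w\in(0,1)$. We claim that $wP_\eta+(1-w)P$ is within $o(1)$ in total variation of a law in $\mathbb F_a$, as $\eta\to0$. For $a=0$, the mixture itself belongs to the family.

For $a>0$, take the density proportional to
$$\big(A^{-1}+(s-\eta)^+\big)^{-a},\qquad\text{where}\qquad \frac{A^a\eta^d}d=\frac{w}{(1-w)\alpha}.$$
It belongs to $\mathbb F_a$. Integrate this expression against $s^{d-1}ds$ over three ranges.

- On $[0,\eta]$, the mass is $w/((1-w)\alpha)$.
- On $[\eta,2\eta]$, the mass tends to zero, because $A\eta\to\infty$.
- On $[2\eta,1]$, the integrand is at most $2^as^{\alpha-1}$. It converges to $s^{\alpha-1}$, which has mass $1/\alpha$.

This proves the claim.

Take $w=\frac12\pm t$, with $t=1/(8\sqrt N)$. As $\eta\to0$, the Hellinger affinity of the two laws tends to $\sqrt{1-4t^2}$. For small $\eta$, their $N$-fold products thus overlap in mass at least $1/4$.

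The expected costs converge uniformly to those for the cdfs $F_\pm(s)=w+(1-w)s^\alpha$. These limiting costs have slopes $2F_\pm-1$.

Put $s_0=(t/2)^{1/\alpha}$. Under $F_+$, the slope is at least $2t$, so every $q\ge s_0/2$ has regret at least $ts_0$. Under $F_-$, the slope is at most $-t$ on $[0,s_0]$, so every $q\le s_0/2$ has regret at least $ts_0/2$.

For small $\eta$, every method therefore has expected regret $\gtrsim ts_0\gtrsim N^{-\gamma}$ under one of the two laws. Q.E.D.

### Corollary 2

Conditioning on $V=\{\|x\|\le r\}$ preserves the family $\mathbb F_{d-1}$. Let $m=E(G\mid V)$. Use (EC.5) with $\alpha=1$, let its free parameter tend to zero, and rescale to diameter $2r$. This gives
$$E\big[(G-m)^2\mathbf 1_V\big]\le1536\,rJ.$$
Outside $V$, we have $|G-m|\le4r+2(\|x\|-r)$. Hence
$$[G]_\epsilon\le\sqrt{1536\,\epsilon rJ}+4\epsilon r+2E(\|D\|-r)^+,$$
and (4) gives the first claim.

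Under the tail assumption, $\omega(\epsilon)=O(\epsilon^{1-1/\theta})$, so Theorem 2 gives the upper bound on $R_N(\mu)$. For the lower bound, choose $r$ with $\Pr(\|D\|>r)=1/N$. Apply the inequality $T(1/N)\le4R_N(\mu)$ from EC.3 to the excess function $(\|x\|-r)^+$, whose mean is of order $N^{-(1-1/\theta)}$. Q.E.D.

## EC.7. Proof of Proposition 3

Paths along the zigzag have at most $k+1$ segments, and the length measure of the zigzag is $\sqrt2\,\mu_k$. Proposition 2 gives $\omega(\epsilon)\lesssim k\epsilon$.

For the lower bound, let $t_i$ be the center of $I_i$, and define
$$c(q,x)=\tfrac12\max_i\big\{t_i(x_1+q)-t_i^2/2+(-1)^ix_2\big\}.$$
Take $x=(u,z(u))$ with $u\in I_i$. Put $s=|z(u)|$, and suppose $|q|\le1/(2k)$. The term with index $l$, minus the term with index $i$, equals
$$(t_l-t_i)\Big(u+q-\frac{t_l+t_i}2\Big)+\big((-1)^l-(-1)^i\big)z(u).$$
This is nonpositive if $|l-i|\ge2$. It is at most $|q|/k-2s$ if $|l-i|=1$. Therefore
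$$2\big(c(q,x)-c(0,x)\big)=qt_i+e_q(x),\qquad 0\le e_q\le(|q|/k-2s)^+.$$
Under $\mu_k$, the variable $s$ is uniform on $[0,1/(2k)]$. So $Ee_q\le q^2/(2k)$.

For the pair of decisions $-q$ and $q$, with $q>0$, we obtain
$$G=qt_i+\tfrac12(e_q-e_{-q}),\qquad J\le q^2/(4k).$$
For $\epsilon\le1$, the function $\zeta=2\sqrt\epsilon\,(t_i-\frac12)$ belongs to $\mathcal Z_\epsilon$. The variance of $t_i$ is at least $1/16$. By (4),
$$\omega(\epsilon)\ge\frac{q\sqrt\epsilon}{16}-\frac{q^2}{2k}.$$
If $\epsilon\le k^{-4}$, we may take $q=k\sqrt\epsilon/16$. This gives $\omega(\epsilon)\ge k\epsilon/512$. Theorem 2 completes the proof. Q.E.D.
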